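# A Short Proof of the Error Bound for Label-noise Robust Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bootkrajang and Kabán bounded the generalisation error of label-noise robust logistic regression (rLR) by appealing to the theory of Rademacher complexity. We give a direct proof that needs no symmetrisation, random signs or contraction principle. It rests on one observation: adding a point to the sample can only improve the margin of a maximiser at that point. The only concentration tool is the Hoeffding–Azuma inequality. We obtain the bound as stated, with the largest *observed* input norm and with no increase in either constant.

**Keywords:** label noise, logistic regression, generalisation error bounds, leave-one-out, Poissonisation.

## 1 Introduction

A classifier often has to be trained on examples whose labels are partly wrong. Robust logistic regression deals with this by treating the true label as hidden and modelling the probability that it was flipped [4, 15]. The resulting loss is in general not convex. Nevertheless, Bootkrajang and Kabán [5, Theorem 1] gave a dimension-free bound of order $1/\sqrt n$ on the gap between its expected and empirical values.

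Their proof checks that the loss is bounded and Lipschitz, and then quotes results on Rademacher complexity [3]. Written out in full, this route uses McDiarmid's inequality [16], symmetrisation with a ghost sample, the contraction principle [13], and an estimate for the linear class. It is the simplest earlier route we know of; see [12, 18], or [2] for a recent account. Here we replace the last three steps by one short lemma, which exploits the monotonicity of the loss in the margin.

The devices we combine are known. Leave-one-out comparisons are basic to stability analysis [6]. Poisson sample sizes go back to Kac [11], the identity we use for them underlies the formulas of Mecke [17] and Chen [7], and they have been combined with stability in online learning [9]. Our martingale is McDiarmid's, modified by clipping at the running maximum norm, an idea we take from Cutkosky's treatment of unbounded gradients [8]. A different splitting of the generalisation gap into a martingale and a penalty appears in [14].

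## 2 Robust Logistic Regression

Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from a distribution $D$ on pairs $z=(x,\tilde y)\in\mathbb R^m\times\{0,1\}$. Let $\gamma_{jk}$ be the probability that the true label $j$ is observed as $k$. As in the analysis of [5], this gamma matrix is fixed, $\gamma_{00},\gamma_{11}>0$, and the weight vector ranges over the Euclidean ball $W=\{w:\|w\|\le\lambda\}$. With $\sigma(t)=1/(1+e^{-t})$, the loss is

$$l_w(z)=-\log\big(\gamma_{1\tilde y}\,\sigma(w^Tx)+\gamma_{0\tilde y}\,\sigma(-w^Tx)\big).\tag{1}$$

We write $Dg=\mathbb E_{z\sim D}\,g(z)$, and set $L_D(w)=Dl_w$ and $L_S(w)=\frac1n\sum_i l_w(z_i)$.

Throughout, $z$ ranges over the support of $D$, and $c>0$ is any constant that bounds the loss:

$$0\le l_w(z)\le c\qquad\text{for all } w\in W\text{ and all } z.\tag{2}$$

For inputs of norm at most $B$, one may take $c=\log(1+e^{\lambda B})-\log\min(\gamma_{00},\gamma_{11})$. If all $\gamma_{jk}$ are positive, then $c=-\log\min_{j,k}\gamma_{jk}$ works even for unbounded inputs.

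## 3 Results

### 3.1 Two consequences of the weighted gradient

Fix $z$. Let $p\ge q$ be the numbers $\gamma_{0\tilde y},\gamma_{1\tilde y}$ in decreasing order, so that $p>0$. Put $u(z)=\operatorname{sign}(\gamma_{1\tilde y}-\gamma_{0\tilde y})\,x$, with $\operatorname{sign}0=0$. The loss is a function of the margin $w^Tu$, namely $l_w(z)=\phi(w^Tu)$ with $\phi(t)=-\log(p\sigma(t)+q\sigma(-t))$. Differentiating gives

$$-\phi'(t)=\alpha(t)\,\sigma(-t),\qquad \alpha(t)=\frac{(p-q)\,\sigma(t)}{p\sigma(t)+q\sigma(-t)}\in[0,1].\tag{3}$$

This is the re-weighting of the logistic gradient identified in [5, Section 3.1].

Let $\bar l(z)=\phi(-\lambda\|u\|)$ be the worst loss at $z$, and let $f_w=\bar l-l_w$ be the gain of $w$ over it. For all $v,w\in W$,

$$0\le f_w(z)\le\lambda\|u(z)\|,\tag{4}$$

$$f_w(z)\ge f_v(z)\quad\Longrightarrow\quad f_w(z)-f_v(z)\le (w-v)^Tu(z).\tag{5}$$

Eq. (4) follows from eq. (3) and $\int_{-a}^{a}\sigma(-t)\,dt=a$. For eq. (5), if $p>q$ then the gain is a strictly increasing function of the margin with slope at most 1. If $p=q$, then both $f_w(z)$ and $u(z)$ vanish.

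### 3.2 Error analysis

We first recall the concentration inequality that we need.

**Lemma 1 (Hoeffding [10], Azuma [1]).** *For $k=1,\dots,n$, let $\Delta_k$ be a measurable function of $z_1,\dots,z_k$. Suppose that, for every fixed $z_1,\dots,z_{k-1}$, it has mean zero and takes values in an interval of length $c$. Then $\sum_k\Delta_k\le c\sqrt{n\log(1/\delta)/2}$ with probability at least $1-\delta$.*

*Proof.* The function $s\mapsto\log\mathbb E_{z_k}e^{s\Delta_k}$ and its derivative vanish at 0. Its second derivative is the variance of a distribution on an interval of length $c$, hence at most $c^2/4$. Thus $\mathbb Ee^{s\sum_k\Delta_k}\le e^{ns^2c^2/8}$, and Markov's inequality with $s=4t/(nc^2)$ gives $\Pr(\sum_k\Delta_k>t)\le e^{-2t^2/(nc^2)}$. □

The next lemma is the main step.

**Lemma 2.** *Let $\tau\ge0$ be a measurable function with $\tau(z)\|x\|\le b$ for all $z$. For every integer $k\ge0$,*

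$$\mathbb E\sup_{w\in W}\sum_{i=1}^k\big(\tau(z_i)f_w(z_i)-D(\tau f_w)\big)\le\tfrac32\,\lambda b\sqrt k.\tag{6}$$

*Proof.* Multiplying both $f_w$ and $u$ by $\tau$ preserves eqs. (4) and (5), so we absorb $\tau$ into them and have $\|u\|\le b$. By continuity in $w$ and monotone convergence, we may restrict $w$ to a finite subset of $W$.

Take an infinite i.i.d. sequence $z_1,z_2,\dots$ from $D$. For $j\ge0$, let $w_j$ maximise

$$G_j(w)=\sum_{i=1}^jf_w(z_i)-k\,Df_w,$$

with ties broken by a fixed order. We must bound $\mathbb EG_k(w_k)$.

Adding the inequalities $G_j(w_j)\ge G_j(w_{j-1})$ and $G_{j-1}(w_{j-1})\ge G_{j-1}(w_j)$ gives $f_{w_j}(z_j)\ge f_{w_{j-1}}(z_j)$. By eq. (5), the remainder $\psi_w=w^Tu-f_w$ then also satisfies $\psi_{w_j}(z_j)\ge\psi_{w_{j-1}}(z_j)$. Since $w_j$ is symmetric in $z_1,\dots,z_j$, and $w_{j-1}$ is independent of $z_j$,

$$\mathbb E\sum_{i=1}^j\psi_{w_j}(z_i)=j\,\mathbb E\psi_{w_j}(z_j)\ge j\,\mathbb E\,D\psi_{w_{j-1}}\qquad(j\ge1).\tag{7}$$

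Let $N$ be an independent Poisson variable with mean $k$. Multiply eq. (7) by $\Pr(N=j)$ and sum over $j$. Because $j\Pr(N=j)=k\Pr(N=j-1)$, the result is

$$\mathbb E\Big[\sum_{i=1}^N\psi_{w_N}(z_i)-k\,D\psi_{w_N}\Big]\ge0.$$

Substituting the definition of $\psi$ and using Cauchy–Schwarz,

$$\mathbb EG_N(w_N)\le\mathbb E\Big[w_N^T\Big(\sum_{i=1}^Nu(z_i)-k\,Du\Big)\Big]\le\lambda b\sqrt k,\tag{8}$$

since the vector in round brackets has mean squared norm $k\,D\|u-Du\|^2+k\|Du\|^2=k\,D\|u\|^2$.

Finally, eq. (4) gives $G_k(w_k)\le G_N(w_N)+\lambda b\,(k-N)_+$, and $\mathbb E(k-N)_+=\frac12\mathbb E|N-k|\le\frac12\sqrt k$. □

We can now prove the bound of [5].

**Theorem 1.** *Let $S$ consist of $n$ i.i.d. examples from $D$, let $l$ be the loss in eq. (1), and let $c$ bound it as in eq. (2). For every $\delta\in(0,1)$, with probability at least $1-\delta$, every $w\in W$, and in particular every empirical risk minimiser, satisfies*

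$$L_D(w)\le L_S(w)+2\,\frac{\lambda\max_i\|x_i\|}{\sqrt n}+c\sqrt{\frac{\log(1/\delta)}{2n}}.\tag{9}$$

*Proof.* We reveal the examples one at a time, and clip the gain at the largest norm seen so far. Let $R_0=0$ and $R_k=\max_{i\le k}\|x_i\|$. For $r\ge0$, put $\theta_r(z)=\min(1,r/\|x\|)$, read as 1 when $x=0$, and define

$$l^r_w=\bar l-\theta_rf_w,\qquad \Phi_r=\sup_{w\in W}\sum_{i=1}^n\big(Dl^r_w-l^r_w(z_i)\big).$$

Let $M_k(r)$ be the mean of $\Phi_r$ over $z_{k+1},\dots,z_n$.

We have $l_w\le l_w^r\le c$, and $l^r_w(z)=l_w(z)$ when $\|x\|\le r$. Hence $n(L_D(w)-L_S(w))\le M_n(R_n)$ for every $w$. Also $M_0(0)=0$, because $l^0_w=\bar l$ does not depend on $w$. Telescoping gives

$$n\big(L_D(w)-L_S(w)\big)\le\sum_{k=1}^n\underbrace{\big[M_k(R_{k-1})-M_{k-1}(R_{k-1})\big]}_{\Delta_k}+\sum_{k=1}^n\underbrace{\big[M_k(R_k)-M_k(R_{k-1})\big]}_{A_k}.\tag{10}$$

For the first sum, fix $z_1,\dots,z_{k-1}$, which also fixes $R_{k-1}$. Then $\Delta_k$ has mean zero, and changing $z_k$ changes it by at most $c$, since $0\le l^r_w\le c$. By Lemma 1, this sum is at most $c\sqrt{n\log(1/\delta)/2}$ with probability at least $1-\delta$.

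For the second sum, fix $z_1,\dots,z_k$, and set $b=R_k-R_{k-1}$ and $\tau=\theta_{R_k}-\theta_{R_{k-1}}$. Then $\tau\ge0$, $\tau(z)\|x\|\le b$, and

$$\Phi_{R_k}-\Phi_{R_{k-1}}\le\sup_{w\in W}\sum_{i=1}^n\big(\tau(z_i)f_w(z_i)-D(\tau f_w)\big).$$

The terms with $i<k$ are non-positive, because $\tau(z_i)=0$. The term $i=k$ is at most $\lambda b$ by eq. (4). Applying Lemma 2 to the other $n-k$ terms, and then Cauchy–Schwarz,

$$A_k\le\lambda b\Big(1+\tfrac32\sqrt{n-k}\Big)\le\lambda b\sqrt{1+\tfrac94}\,\sqrt{1+n-k}\le2\lambda\sqrt n\,(R_k-R_{k-1}).\tag{11}$$

So the second sum is at most $2\lambda\sqrt n\,R_n$. Dividing eq. (10) by $n$ gives eq. (9). □

## 4 Discussion

**Comparison with the Rademacher proof.** The textbook argument gives the confidence term of eq. (9) together with the *expected* Rademacher complexity. It therefore yields eq. (9) with a deterministic bound $B$ on the inputs in place of $\max_i\|x_i\|$. Its usual sample-dependent version has the larger confidence term $3c\sqrt{\log(2/\delta)/(2n)}$ [18, Theorem 3.3]. The lemma quoted in [5] pairs the sample-dependent complexity with the smaller term, which that argument does not supply.

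The clipping in our proof serves only to obtain this stronger, printed form. For the textbook form it can be deleted. Take $\theta_r\equiv1$, so that every $A_k$ vanishes and $M_0\le\frac32\lambda B\sqrt n$ by Lemma 2. Then Lemma 1 gives, with probability at least $1-\delta$,

$$\sup_{w\in W}\big(L_D(w)-L_S(w)\big)\le\frac32\,\frac{\lambda B}{\sqrt n}+c\sqrt{\frac{\log(1/\delta)}{2n}}.$$

Thus Lemma 2 alone does the work of symmetrisation, contraction and the linear estimate, and it gives $3/2$ in place of 2. With the sample maximum, eq. (11) in fact gives $\sqrt{13}/2<1.81$.

**The boundedness assumption.** In [5] the inputs are assumed to satisfy $\|x_i\|<\infty$, and this is used to conclude that the loss is bounded by a constant $c$. It has to be read as a bound over the whole distribution, as in eq. (2). To see this, take the identity gamma matrix, $\lambda>0$, a Cauchy input $x\in\mathbb R$ and an independent uniform label. Then $L_D(w)=\infty$ for every $w\neq0$. On the other hand, $L_S'(0)=\frac1n\sum_i(\frac12-\tilde y_i)x_i\ne0$ almost surely, so the empirical risk minimiser is non-zero and no finite bound can hold.

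## 5 Conclusion and Future Work

The error bound for rLR follows from the weighted form of its gradient, a comparison of two consecutive maximisers, and the Hoeffding–Azuma inequality. The proof applies to any bounded continuous loss satisfying eqs. (4) and (5) with $\|u\|\le\|x\|$. Like the original result, it concerns the observed labels and a fixed gamma matrix. It would be useful to have an equally direct treatment of the case where that matrix is estimated from the same sample.
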